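# Dense Nash equilibria among heterogeneous agents: Minority Games with sublinear payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pure Nash equilibria of the Minority Game with an odd number $N$ of agents, two random strategies per agent and $P\simeq\alpha N$ equally likely information states. Suppose that the payoff grows as $|A|^\gamma$ with the aggregate action $A$, where $0\le\gamma<1$. This includes the original sign payoff. For every $\alpha>0$ we prove that, with high probability, *every* strategy profile is within $o(N)$ switches of an equilibrium. Hence there are $2^{N-o(N)}$ equilibria, they asymptotically realize every feasible volatility, and almost all of them have the volatility of coin tossing. The exponent is sharp: for the power-law payoffs with $\gamma\ge1$, among them the linear one of the existing theory, equilibria are exponentially rare. For the sign payoff we also show that the number of strict equilibria is $2^N\exp(-N^{1/2+o(1)})$.

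---

A central question about large populations of heterogeneous agents is how much collective order follows from individual optimization. The Minority Game of Challet and Zhang [1] is a standard testing ground. Challet, Marsili and Zecchina [2] identified its stable Nash equilibria with the local minima of a spin glass Hamiltonian, and found that they are far more efficient than the state reached by agents who ignore their own market impact. The picture was developed in ref. [3]. De Martino and Marsili [4] computed the average number of equilibria, which is exponentially large but an exponentially small fraction of all profiles.

These works take the payoff to be linear in the aggregate action, whereas the original game rewards only its sign. The replacement is regarded in refs. [2,3] as a convenience which leaves the conclusions qualitatively unchanged.

In this Letter we show that, for the set of Nash equilibria, it changes them completely. With the sign payoff, or any sublinear power, equilibria are dense in the space of profiles. There is one near the planner's optimum, one near a random profile, and one near the worst herd that the agents can form. The equilibrium condition therefore puts no restriction on the macroscopic state. The linear payoff is the first power for which this fails.

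The closest earlier results that we know concern other disordered systems. In number partitioning, which has a single constraint, Ferreira and Fontanari found that a polynomially small fraction of configurations is metastable [5]. In the binary perceptron, typical solutions are isolated, because a square root beats an entropy term at short distances [6]. This has been proved in refs. [7], and its persistence at positive temperature is discussed in refs. [8,9]. We use a similar competition of powers. Those results, however, describe typical solutions or typical samples of a Gibbs measure, while ours holds around all $2^N$ configurations at once. For this uniformity we combine a fixed point construction with Subag's idea [10] that many nearly orthogonal replicas improve concentration.

We use the model of ref. [2]. There are $N$ agents, with $N$ odd, and $P$ equally likely states $\mu$, with $P/N\to\alpha\in(0,\infty)$. Agent $i$ selects a strategy $s_i=\pm1$, which prescribes the action $a^\mu_{s_i,i}$ in state $\mu$. The $a^\mu_{s,i}$ are independent fair signs, drawn once and for all. Write $a^\mu_{s,i}=\omega_i^\mu+s\xi_i^\mu$ and $\Omega^\mu=\sum_i\omega_i^\mu$. The $\xi_i^\mu$ are then independent and equal to $0,+1,-1$ with probabilities $\frac12,\frac14,\frac14$. For a *profile* $s\in\{\pm1\}^N$, the aggregate action and the payoffs are

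$$A^\mu(s)=\Omega^\mu+\sum_i\xi_i^\mu s_i,\qquad u_i(s)=-\frac1P\sum_\mu a^\mu_{s_i,i}\,G(A^\mu(s)).\tag{1}$$

The volatility is $\sigma^2(s)=P^{-1}\sum_\mu A^\mu(s)^2$. An *equilibrium* is a profile in which no agent gains by switching strategy. It is *strict* if every agent loses by doing so. We write $\mathcal N$ for the number of equilibria and $d$ for the Hamming distance. "With high probability" (w.h.p.) refers to the draw of the strategies as $N\to\infty$.

The function $G$ does not depend on $N$, and we assume that

$$G(x)/g(x)\to1\quad\text{as }|x|\to\infty,\qquad g(x)=|x|^\gamma\,\mathrm{sign}\,x,\tag{2}$$

for some $\gamma\ge0$, with $g(0)=0$. The original game has $\gamma=0$, and refs. [2–4] have $\gamma=1$.

Like every congestion game [11], this one has a potential. Set $p=1+\gamma$, define $\Phi$ on the odd integers by $\Phi(1)=0$ and the recursion below, and let

$$\Phi(x+1)-\Phi(x-1)=G(x+1)+G(x-1),\qquad V(s)=N^{-p/2}\sum_\mu\Phi(A^\mu(s)).\tag{3}$$

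If the other agents' actions add up to $x$, the actions $+1$ and $-1$ pay $-G(x+1)$ and $G(x-1)$. A switch that changes $V$ by $\Delta V$ therefore changes the payoff of the switching agent by $-N^{p/2}\Delta V/P$. So the equilibria are the local minima of $V$. For the sign payoff, $\Phi(x)=|x|-1$, and $V$ is an increasing affine function of the total loss $-\sum_iu_i$.

Our main result is that $V$ has a deep well next to every profile.

**Theorem 1.** *Assume Eq. (2) with $0\le\gamma<1$, and put $\nu=(2+\gamma)/3<1$. Let $\alpha,\epsilon>0$. For every sufficiently small fixed $\delta>0$, the following holds w.h.p. For every profile $s^0$ there is a profile $s$ with $d(s,s^0)\le\epsilon N$ such that*

$$V(s')\ge V(s)+\delta^\nu N\qquad\text{whenever}\quad\delta N\le d(s',s)\le3\delta N.\tag{4}$$

*In particular, every profile is within distance $(\epsilon+\delta)N$ of an equilibrium.*

The last assertion follows from Eq. (4). A minimizer $s^*$ of $V$ in the ball of radius $3\delta N$ around $s$ has $d(s^*,s)<\delta N$. Thus no group of at most $2\delta N$ agents, and in particular no single agent, can lower $V$ from $s^*$.

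The mechanism is as follows. Suppose that $\zeta N$ of the states are nearly tied, $|A^\mu|\ll\sqrt N$. When $\delta N$ agents switch, they break these ties, which raises $V$ by about $\zeta\delta^{p/2}N$. If the local fields are of order one, the other states lower $V$ by at most about $\delta N$. For $p<2$ the ties win at small $\delta$, however small $\zeta$ is. The difficulty is to create the ties without creating large fields, and to do so near profiles that may depend on the strategies in an arbitrary way. We first produce the ties on average, with mixed strategies, and then round to a pure profile.

For the proof, assume $\epsilon\le1/6$. We shall obtain distance $8\epsilon N$, which is enough since $\epsilon$ is arbitrary. Positive constants $c,C$ depend only on $\alpha,\gamma$, and $c_\epsilon,C_\epsilon$ also on $\epsilon$. None of them depends on $\delta$. We take $\delta$ small and then $N$ large, and set

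$$\kappa=\frac{1-\gamma}{12},\qquad \zeta=\delta^\kappa,\qquad Z=\lfloor\zeta N\rfloor,\qquad \tau=\delta^{1/3},\qquad \rho=\delta^{1/(1-\gamma)}.\tag{5}$$

Note that $\nu=p/2+2\kappa$. Let $W$ be the $N\times P$ matrix with entries $\xi_i^\mu/\sqrt N$. For $m\in[-1,1]^N$ put $b(m)=\Omega/\sqrt N+W^{\mathsf T}m$, so that $b(s)=A(s)/\sqrt N$. Let $\pi_m$ be the product measure on profiles with means $m_i$, and $\langle\cdot\rangle_m$ its average. We write $|\cdot|$ for the Euclidean norm.

Fix $\lfloor P/Z\rfloor$ disjoint *blocks* of $Z$ states. A subscript $T$ denotes restriction to the block $T$. The following four properties hold w.h.p.

(R1) $\|W\|\le C$, and $|b(m)|^2\le CN$ for all $m\in[-1,1]^N$.

(R2) In every state, at least $N/3$ agents have $\xi_i^\mu\ne0$.

(R3) $\|W_T\theta\|_1\ge c\sqrt N\,|\theta|$ for every block $T$ and every $\theta\in\mathbb R^T$.

(R4) For every block $T$ and every $y\in\{0,\pm2\}^N$ with between $\delta N$ and $3\delta N$ nonzero entries, at least $Z/3$ states $\mu\in T$ have $|(W^{\mathsf T}y)_\mu|\ge\sqrt\delta$.

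Here (R1) follows from the usual norm bound for matrices with independent, centered, bounded entries [12] and the law of large numbers for $|\Omega|^2$. Property (R2) is Hoeffding's inequality.

For (R3), fix a unit vector $\theta$. Each $\sum_\mu\xi_i^\mu\theta_\mu$ has second moment $1/2$ and fourth moment at most $3/4$, so its modulus exceeds $1/2$ with probability bounded below. The bound thus holds for this $\theta$ with probability $1-e^{-cN}$. A net of $C^Z$ points and (R1) extend it to all $\theta$, since $\zeta$ is small.

For (R4), each $(W^{\mathsf T}y)_\mu$ has variance at least $2\delta$. By the central limit theorem its modulus is at least $\sqrt\delta$ with probability above $0.45$. A given $y$ therefore fails with probability at most $e^{-cZ}$, while there are at most $e^{C\delta\ln(1/\delta)N}$ vectors $y$.

Assume (R1)–(R4). By Eqs. (2) and (3), $\Phi(x)=|x|^p/p+o(|x|^p)$. Hence, uniformly over profiles,

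$$V(s)=F(s)+o(N),\qquad F(s)=\frac1p\sum_\mu|b_\mu(s)|^p\le CN.\tag{6}$$

We begin with the mixed strategies. Given $s^0$, let $m^0=(1-\epsilon)s^0$. By (R1) some block $T$ has $|b_T(m^0)|^2\le C\zeta N$. Define the fields due to the other states, and their averages, by

$$h_i(s)=\sum_{\mu\notin T}W_{i\mu}\,g(b_\mu(s)),\qquad \bar h(m)=\langle h\rangle_m.\tag{7}$$

Since $g(x)^2\le1+x^2$, (R1) gives $|h(s)|^2\le CN$, and so $|\bar h(m)|^2\le CN$. For a constant $\lambda\ge1$ put

$$\chi_i(m)=\min\{1,(|\bar h_i(m)|/\lambda-1)_+\}.$$

For every $m$, at most $CN/\lambda^2$ agents have $\chi_i\neq0$. Let $\mathcal K(m)\subset[-1,1]^N$ be the set of vectors of the form

$$m_i'=(1-\chi_i(m))(m_i^0+z_i)-\chi_i(m)\,\mathrm{sign}\,\bar h_i(m),\qquad\|z\|_\infty\le\epsilon/2,\tag{8}$$

that satisfy $b_T(m')=0$. In words, agents with large fields follow them, and the others adjust slightly so as to balance the block.

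This set is not empty. At $z=0$ we have $|b_T(m')|\le C(\sqrt\zeta+1/\lambda)\sqrt N$. The contributions of $z$ to $b_T(m')$ form a compact convex set, whose support function in a unit direction $\theta$ is

$$\frac\epsilon2\sum_i(1-\chi_i)|(W_T\theta)_i|\ \ge\ \frac\epsilon2\Big(c-\frac C\lambda\Big)\sqrt N,$$

by (R1) and (R3). That set therefore contains the centered ball of this radius. Fix $\lambda=\lambda(\epsilon)$ so large that $CN/\lambda^2\le\epsilon N$ and that, for small $\delta$, the radius exceeds $C(\sqrt\zeta+1/\lambda)\sqrt N$. Some $z$ then gives $b_T(m')=0$.

The correspondence $\mathcal K$ has convex values. It has a closed graph, because $\chi_i$ and $\chi_i\,\mathrm{sign}\,\bar h_i$ are continuous in $m$. By Kakutani's theorem it has a fixed point.

Round each coordinate of the fixed point to the nearest multiple of $N^{-3}$, and call the result $m$. Rounding preserves the coordinates $\pm1$. It moves the product measure by at most $N^{-2}$ in total variation, and hence moves $\bar h$ by $o(1)$. We have obtained a grid point $m$ with three properties:

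(i) $|b_T(m)|\le1$.

(ii) $m_i=-\mathrm{sign}\,\bar h_i(m)$ whenever $|\bar h_i(m)|\ge3\lambda$.

(iii) $\epsilon/3\le1-s_i^0m_i\le2\epsilon$ for all but at most $\epsilon N$ agents.

Next we bound the fluctuations of the fields under $\pi_m$. Let $\|x\|_*$ be the sum of the $\lfloor3\delta N\rfloor$ largest $|x_i|$. We claim that

$$\big\langle\|h-\bar h(m)\|_*\big\rangle_m\le L\equiv C_\epsilon\,\delta^\nu\sqrt{\ln(1/\delta)}\;N.\tag{9}$$

Fix a $C^2$ function $g_0$ equal to $g$ outside $[-1,1]$. Write $g=g_1+g_2$ with $g_1(x)=\tau^\gamma g_0(x/\tau)$, and split $h=h^{(1)}+h^{(2)}$ accordingly. Then

$$|g_1'|\le C\tau^{\gamma-1},\qquad|g_1''|\le C\tau^{\gamma-2},\qquad|g_2(x)|\le C\tau^\gamma\,\mathbf 1_{|x|\le\tau}.$$

By (R2) and (iii), each $b_\mu(s)$ has variance at least $\epsilon/18$ under $\pi_m$. The Berry–Esseen theorem gives $\pi_m(|b_\mu|\le\tau)\le C_\epsilon\tau$, and so $\langle|h^{(2)}|^2\rangle_m\le C_\epsilon\tau^{2\gamma+1}N$. Since $\|x\|_*\le\sqrt{3\delta N}\,|x|$, the contribution of $h^{(2)}$ to Eq. (9) is at most $C_\epsilon\delta^{1/2}\tau^{\gamma+1/2}N=C_\epsilon\delta^\nu N$.

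For $h^{(1)}$ we use the moment inequality of Boucheron, Bousquet, Lugosi and Massart [13]. Let $s^{(l)}$ be $s$ with agent $l$ switched. For any product measure on profiles, any function $f$ and any $q\ge2$, it gives

$$\|f-\langle f\rangle\|_{L^q}\le C\sqrt q\;\Big\|\Big(\sum_l[f(s^{(l)})-f(s)]^2\Big)^{1/2}\Big\|_{L^q},\tag{10}$$

with an absolute constant $C$. By Taylor's formula,

$$h_i^{(1)}(s^{(l)})-h_i^{(1)}(s)=-2s_l\sum_{\mu\notin T}W_{l\mu}W_{i\mu}\,g_1'(b_\mu(s))+r_{il}(s).$$

The squares of the first term add up, over $l$, to at most $4\|W\|^2\sum_\mu W_{i\mu}^2g_1'(b_\mu)^2\le C\tau^{2\gamma-2}$. For each $l$, the vector $(r_{il})_i$ is $W$ applied to a vector with entries bounded by $C\tau^{\gamma-2}/N$. Hence $\sum_{i,l}r_{il}^2\le C\tau^{2\gamma-4}$, a bound which does not grow with $N$. Summing the $q$-th power of Eq. (10) over $i$ gives, for fixed $q$ and large $N$,

$$\sum_i\big\langle|h_i^{(1)}-\langle h_i^{(1)}\rangle_m|^q\big\rangle_m\le N\,(C\sqrt q\,\tau^{\gamma-1})^q.$$

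Now use $\|x\|_*\le(3\delta N)^{1-1/q}\|x\|_q$ with $q=\ln(1/\delta)$. The contribution of $h^{(1)}$ is at most $C\delta\,\tau^{\gamma-1}\sqrt q\,N=C\delta^\nu\sqrt q\,N$. This proves Eq. (9).

Consider the set of acceptable roundings

$$S=\{s\in\operatorname{supp}\pi_m:\ d(s,s^0)\le8\epsilon N,\ \ \|h(s)-\bar h(m)\|_*\le4L\}.\tag{11}$$

By (iii) the mean distance from $s^0$ is at most $2\epsilon N$. Markov's inequality and Eq. (9) give $\pi_m(S)\ge1/2$. We need a member of $S$ that keeps the block nearly tied. Such profiles are exponentially rare under $\pi_m$, but the next lemma finds one with a failure probability much smaller than $e^{-N\ln N}$. Let $\psi(x)=x^2/(1+x^2)$ and $Y=W_T^{\mathsf T}$.

**Lemma.** *Let $T$, $m$ and $S$ be nonrandom, with $\pi_m(S)\ge1/2$ and $|m_i|\le1-\epsilon/3$ for at least $N/2$ agents. If $\delta$ is small in terms of $\epsilon$, then with probability at least $1-2e^{-c'N^{6/5}}$ some $s\in S$ satisfies*

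$$\sum_{\mu\in T}\psi\big((Y(s-m))_\mu\big)\le3\rho^2Z.\tag{12}$$

*The constant $c'>0$ and the required size of $N$ do not depend on $T$, $m$ or $S$.*

To prove it, we first run a second moment calculation of the kind used for the symmetric perceptron [8]. Here $\mathbb E$ averages over $Y$, and $O(\cdot)$ may depend on $\epsilon$ and $\delta$. Write $v=s-m$ and $\langle|v|^2\rangle_m=2\varsigma^2N$, so that $\epsilon/12\le\varsigma^2\le1/2$. By Chebyshev's inequality we may shrink $S$ so that $\big||v|^2-2\varsigma^2N\big|\le8\sqrt N$ on it, while keeping $\pi_m(S)\ge1/4$.

Take a smooth even function $w$ with $\mathbf 1_{|x|\le\rho/2}\le w(x)\le\mathbf 1_{|x|\le\rho}$, and set

$$M=\Big\langle\mathbf 1_S\prod_{\mu\in T}w((Yv)_\mu)\Big\rangle_m.$$

For two elements of $S$ let $r=v\cdot v'/(|v||v'|)$. Lindeberg replacement gives, uniformly,

$$\mathbb E\,w((Yv)_\mu)=f+O(N^{-1/2}),\qquad\mathbb E\,w((Yv)_\mu)\,w((Yv')_\mu)=f^2R(r)+O(N^{-1/2}).$$

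Here $f=\mathbb E\,w(\varsigma z)$ and $f^2R(r)=\mathbb E\,w(\varsigma z)w(\varsigma z')$, for standard Gaussians $z,z'$ with correlation $r$.

Since $w$ is even, its Hermite expansion shows that $R$ is a power series in $r^2$ with nonnegative coefficients and $R(0)=1$. We may assume $\rho\le\varsigma$. Comparing Gaussian densities on $[-1,1]^2$ then gives $R(1/2)\le C$, and so $R(r)\le1+4Cr^2$ for $|r|\le1/2$. For all $r$ we have $R(r)\le1/f\le C/\rho$. Together these give

$$1\le R(r)\le\exp\big[Cr^2\ln(1/\rho)\big].$$

The states are independent, and therefore

$$\mathbb EM=f^Ze^{O(\sqrt N)},\qquad\mathbb EM^2\le f^{2Z}e^{O(\sqrt N)}\big\langle\mathbf 1_{S\times S}\,e^{CZr^2\ln(1/\rho)}\big\rangle,\tag{13}$$

where the last average is over two independent samples of $\pi_m$.

Under that average, $v\cdot v'$ is a sum of independent centered terms bounded by $4$, and $|v||v'|\ge\varsigma^2N$ on $S\times S$. Hoeffding's inequality gives $\langle\mathbf 1_{S\times S}\,e^{2c_\epsilon Nr^2}\rangle\le2$ for some $c_\epsilon>0$. For small $\delta$ we have $C\zeta\ln(1/\rho)\le c_\epsilon$, and so $\mathbb EM^2\le e^{O(\sqrt N)}(\mathbb EM)^2$. Let $M_2$ be the part of $M^2$ that comes from pairs with $|r|>N^{-1/5}$. The same bounds give

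$$\mathbb EM_2\le e^{O(\sqrt N)-c_\epsilon N^{3/5}}(\mathbb EM)^2.$$

By the Paley–Zygmund and Markov inequalities, with probability at least $e^{-O(\sqrt N)}$ we have both $M\ge\mathbb EM/2$ and $M_2\le M^2/N$.

On this event, sample $k=\lfloor N^{1/5}\rfloor$ vectors independently with the normalized weights that define $M$. Since $k^2<N$, some outcome $v^1,\dots,v^k$ has $|r|\le N^{-1/5}$ for all its pairs. Its Gram matrix has norm at most $8N$, and $\|Yv^l\|_\infty\le\rho$ for every $l$.

We now turn this small probability into an overwhelming one. Define

$$\Psi(Y)=\min\ \frac1k\sum_{l=1}^k\sum_{\mu\in T}\psi((Yv^l)_\mu),$$

where the minimum is over all $k$-tuples in $S-m$ whose Gram matrix has norm at most $8N$. This family does not depend on $Y$. We have just shown that it is nonempty, and that $\Psi\le\rho^2Z$ with probability at least $e^{-O(\sqrt N)}$.

Let $D_{\mu i}$ be the largest increase of $\Psi$ that can result from changing the entry $Y_{\mu i}$. Evaluate at a minimizing tuple, and use $|\psi'|\le1$, $|\psi''|\le2$ and $|v^l_i|\le2$. This gives $D_{\mu i}\le4/\sqrt N$ and

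$$D_{\mu i}\le\frac2{k\sqrt N}\Big|\sum_l\psi'((Yv^l)_\mu)\,v_i^l\Big|+\frac{16}N.$$

By the Gram bound, the squares of the inner sums add up over $i$ to at most $8Nk$. Hence $\sum_{\mu,i}D_{\mu i}^2\le CN/k$.

We apply Maurer's inequality [14]. If the maximal one-coordinate increases $D_e$ of a function $\Psi$ of independent variables satisfy $\sum_eD_e^2\le\Sigma$ and $D_e\le D$ everywhere, then

$$\mathbb P(|\Psi-\mathbb E\Psi|>t)\le2\exp\Big[-\frac{t^2}{2\Sigma+2Dt}\Big].\tag{14}$$

At $t=\rho^2Z$ the right side is at most $2e^{-c'N^{6/5}}$. This is smaller than the probability that $\Psi\le\rho^2Z$, which forces $\mathbb E\Psi\le2\rho^2Z$. A second application gives $\Psi\le3\rho^2Z$ with the probability claimed. One member of the minimizing tuple then satisfies Eq. (12), and the lemma is proved.

In our construction, $T$ and $m$ depend on the strategies. However, there are only $e^{O(N\ln N)}$ triples $(T,s^0,m)$ with $m$ on the grid. For a fixed triple, the set $S$ of Eq. (11) depends only on the strategies in states *outside* $T$, which are independent of $Y$. Condition on them, apply the lemma, and take a union bound. It follows that w.h.p. every triple satisfying (iii) and $\pi_m(S)\ge1/2$ has some $s\in S$ obeying Eq. (12). This includes the triples constructed above, for all $s^0$ at once.

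It remains to check that this $s$ has the barrier (4). Put $x=Y(s-m)$, so that $b_T(s)=b_T(m)+x$ and $|x|^2\le CN$. By Eq. (12), the coordinates with $|x_\mu|\le1$ have $\sum x_\mu^2\le6\rho^2Z$, and there are at most $6\rho^2Z$ other coordinates. Hölder's inequality on each group, together with (i), gives

$$\sum_{\mu\in T}|b_\mu(s)|^p\le C(\rho^p+\rho^{2-p})N+o(N)\le C\delta N.\tag{15}$$

Let $\delta N\le d(s',s)\le3\delta N$, and put $y=s'-s$. Inside the block we use $|b+\Delta|^p\ge\frac12|\Delta|^p-|b|^p$. By (R4) and Eq. (15), the block raises $F$ by at least $c\zeta\delta^{p/2}N-C\delta N$.

Outside the block, convexity shows that $F$ changes by at least $y\cdot h(s)$. Consider an agent who switches and has $|\bar h_i|\ge3\lambda$. Since $s\in\operatorname{supp}\pi_m$, (ii) gives $s_i=-\mathrm{sign}\,\bar h_i$, and so $y_i\bar h_i>0$. Every other agent who switches has $y_i\bar h_i\ge-6\lambda$. By Eq. (11), $y\cdot h(s)\ge-18\lambda\delta N-8L$. Altogether,

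$$F(s')-F(s)\ge\Big[c\,\delta^{\nu-\kappa}-C_\epsilon\,\delta^\nu\sqrt{\ln(1/\delta)}\Big]N\ge2\delta^\nu N$$

for small $\delta$. With Eq. (6), this proves Theorem 1. ∎

We now draw the consequences for the collective behavior.

**Corollary.** *Assume Eq. (2) with $0\le\gamma<1$, and let $\alpha,\epsilon>0$. Then w.h.p.:*

*(a) $\mathcal N\ge2^{(1-\epsilon)N}$.*

*(b) All but an exponentially small fraction of the equilibria have $|\sigma^2/N-1|\le\epsilon$.*

*(c) Every number between $\min_s\sigma^2(s)/N$ and $\max_s\sigma^2(s)/N$ is within $\epsilon$ of the value of $\sigma^2/N$ at some equilibrium. Some equilibrium has $\sigma^2/N\ge1/(\pi\alpha)-\epsilon$.*

For (a), balls of arbitrarily small relative radius around the equilibria cover the cube. For (b), at a fixed profile the $A^\mu$ are independent sums of $N$ fair signs. By the Bernstein and Markov inequalities, w.h.p. at most $2^Ne^{-c_\epsilon N}$ profiles violate the bound, and we compare this with (a) at a smaller $\epsilon$.

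For (c), (R1) gives $\sigma\le C\sqrt N$ and $|\sigma(s)-\sigma(s')|\le C\sqrt{d(s,s')}$. Join a minimizer to a maximizer by single switches, and apply Theorem 1 along the path. Finally, let each $s_i$ have the sign of $\sum_\mu\xi_i^\mu$. The law of large numbers gives $P^{-1}\sum_\mu A^\mu=(1+o(1))N/\sqrt{\pi P}$, and $\sigma^2$ is at least the square of this. ∎

Thus a typical equilibrium has the volatility of agents who toss coins, and a herd with $\sigma^2$ of order $N^2/P$ can be an equilibrium too.

The wells also trap agents who account fully for their market impact. Consider the replicator equations of ref. [2], $\dot m_i=(1-m_i^2)\,\partial\langle u_i\rangle_m/\partial m_i$. They decrease $\langle V\rangle_m$. If the mean distance from the center $s$ of a well equals $2\delta N$, the distance lies in $[\delta N,3\delta N]$ with probability $1-o(1)$. Equations (4) and (6) then give $\langle V\rangle_m\ge V(s)+\delta^\nu N-o(N)$. So a trajectory that starts closer to $s$, with $\langle V\rangle_m<V(s)+\delta^\nu N/2$, never reaches this distance.

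Noise does not free the agents quickly. Let a randomly chosen agent revise her strategy at each step, with probabilities proportional to $e^{-\beta V}$. This is the logit rule [15]. By reversibility, the chain started at $s$ is at $s'$ at any given time with probability at most $e^{-\beta[V(s')-V(s)]}$. It is therefore at distance $\lceil\delta N\rceil$ with probability at most

$$\exp\big\{N[\delta\ln(e/\delta)-\beta\delta^\nu+o(1)]\big\}.$$

Since $\nu<1$, the exponent is negative for small $\delta$. Hence, for $\gamma<1$, *at every fixed temperature and for every $\epsilon>0$, w.h.p. every profile is within $\epsilon N$ of a well that holds the logit dynamics for an exponentially long time.*

One may ask whether the restriction $\gamma<1$ is necessary. One may also ask whether the abundance of equilibria disappears if only the strict, evolutionarily stable ones are counted, as in ref. [3]. The next result answers the first question for power laws, and the second for the original game.

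**Theorem 2.** *Let $\alpha>0$ and $G(x)=|x|^\gamma\,\mathrm{sign}\,x$.*

*(a) If $\gamma\ge1$, there is $c>0$ such that $\mathcal N\le2^Ne^{-cN}$ w.h.p. Hence, for small $\epsilon$, only an exponentially small fraction of the profiles is within $\epsilon N$ of an equilibrium.*

*(b) If $\gamma=0$, the number $\mathcal N_{\rm strict}$ of strict equilibria satisfies, w.h.p.,*

$$2^Ne^{-2\sqrt N\ln^2N}\le\mathcal N_{\rm strict}\le\mathcal N\le2^Ne^{-\sqrt N}.\tag{16}$$

At $\gamma=1$, part (a) agrees with the calculation of ref. [4]. By Eq. (16), part (b) of the corollary also holds for the strict equilibria of the original game.

We prove the two upper bounds together. Fix a profile. Let $t_i^\mu=a^\mu_{s_i,i}\,\mathrm{sign}A^\mu$, which is $+1$ for agents in the majority. Let $e_i^\mu=|\xi_i^\mu|$. These are fair $0/1$ variables, independent of one another and of the actions played. By Eq. (3), a switch by agent $i$ changes $\sum_\mu\Phi(A^\mu)$ by

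$$\Delta_i=\sum_\mu e_i^\mu\,(\ell_\mu-t_i^\mu j_\mu),\tag{17}$$

where, with $x=|A^\mu|\ge1$,

$$\ell_\mu=\tfrac12[g(x+2)-g(x-2)]\ge0,\qquad j_\mu=g(x)+\tfrac12[g(x+2)+g(x-2)].$$

Note that $x^\gamma\le j_\mu\le Cx^\gamma$. Put $\Lambda=\sum_\mu\ell_\mu$. We claim that for every $B$ there is $c_B>0$ such that, for large $N$,

$$\mathbb P\big(s\text{ is an equilibrium},\ \Lambda\le BN^{p/2}\big)\le e^{-c_BN}.\tag{18}$$

Condition on all the $A^\mu$. In each state, $(t_i^\mu)_i$ is then a uniformly random arrangement of a fixed list, independently across states. Such a family is negatively associated [16]. This implies that the expectation of a product of nonnegative nonincreasing functions of disjoint sets of its variables is at most the product of their expectations.

Given the $t$'s, the events $\{\Delta_i\ge0\}$ are independent, and the probability of the $i$-th is nonincreasing in $(t_i^\mu)_\mu$. The conditional probability of an equilibrium is therefore at most $\mathbb P(\Delta_1\ge0\,|\,A)^N$. Each $t_1^\mu$ equals $+1$ with probability at least $1/2$, so this bound only grows if we replace the $t_1^\mu$ by fair signs.

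Except with probability $e^{-cN}$, at least $cP$ states have $\sqrt N\le|A^\mu|\le2\sqrt N$. Their contribution to $\sum_\mu e_1^\mu t_1^\mu j_\mu$ is asymptotically normal with variance at least $cN^p$. It thus exceeds $BN^{p/2}$ with probability bounded below. The contribution of the other states is independent and symmetric. So when $\Lambda\le BN^{p/2}$, we have $\Delta_1<0$ with probability bounded below. This proves Eq. (18).

For $\gamma=0$, $\Lambda$ is the number of states with $|A^\mu|=1$. It is binomial with mean at most $C\sqrt N$, so $\mathbb P(\Lambda>B\sqrt N)\le e^{-2\sqrt N}$ for large $B$. Equation (18) and Markov's inequality give the upper bound in Eq. (16).

For $\gamma\ge1$ we have $\ell_\mu\le C|A^\mu|^{\gamma-1}$. At an equilibrium, add the inequalities $\Delta_i\ge0$ and use $\sum_ie_i^\mu a^\mu_{s_i,i}=A^\mu-\Omega^\mu$. This gives

$$\sum_\mu|A^\mu|^p\le C\sum_\mu|A^\mu|^\gamma|\Omega^\mu|+CN\sum_\mu|A^\mu|^{\gamma-1}.$$

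W.h.p. $\sum_\mu|\Omega^\mu|^p\le CPN^{p/2}$. On this event, Young's inequality gives $\sum_\mu|A^\mu|^p\le CPN^{p/2}$ at every equilibrium, and Hölder's inequality then gives $\Lambda\le CN^{p/2}$. Equation (18) and Markov's inequality prove the bound in (a). The second assertion of (a) follows by counting the points in balls of radius $\epsilon N$.

For the lower bound in Eq. (16) we impose exact ties one state at a time, in the manner of Talagrand's treatment of the perceptron [17]. Let $T$ now consist of the last $Z=\lceil\sqrt N\ln N\rceil$ states. With the sign payoff,

$$\Delta_i=\sum_\mu\big(|A^\mu-2\xi_i^\mu s_i|-|A^\mu|\big).$$

At a fixed profile, the terms are independent, symmetric and bounded by $2$. The sum over $\mu\notin T$ is therefore at least $-Z/4$ for every $i$, except with probability $Ne^{-c\ln^2N}$. So w.h.p. the set $S_0$ of profiles with this property contains at least half of the cube. It does not depend on the states in $T$.

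We claim that, uniformly over nonrandom sets $S$ with $|S|\ge2^{N-1}N^{-Z}$, a fresh state has $A^\mu(s)=1$ on a fraction $X\ge1/N$ of $S$ with probability $1-o(1)$.

To see this, reveal the $\omega_i^\mu$. They determine $\Omega^\mu$ and the set $J=\{i:\omega_i^\mu=0\}$, which is a uniformly random subset of the agents. The $\xi_i^\mu$ with $i\in J$ remain independent fair signs. Let $\mathcal G$ be the event that $|J|\ge N/3$ and $|\Omega^\mu|\le B\sqrt N$. On $\mathcal G$, the conditional probability $f$ that $A^\mu(s)=1$ is the same for all $s$, and $f\ge c_B/\sqrt N$ because $N$ is odd.

For $s,s'\in S$ let $J_-=\{i\in J:s_i\ne s_i'\}$. By Hoeffding's inequality and the size of $S$, all but a fraction $o(1/N)$ of the pairs have $\big||J_-|-|J|/2\big|\le N^{0.9}$. Both profiles have $A^\mu=1$ exactly when the $\xi_i^\mu s_i$ add up to $0$ on $J_-$ and to $1-\Omega^\mu$ on $J\setminus J_-$. For those pairs, the local limit theorem gives this event probability $(2+o(1))f^2$ if $|J_-|$ is even, and the probability is $0$ otherwise. For $s\ne s'$, $|J_-|$ is even with probability $1/2$ over the choice of $J$. Hence

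$$\mathbb E\big[\mathbf 1_{\mathcal G}(X/f-1)^2\big]\le1-\mathbb P(\mathcal G)+o(1).$$

The right side is arbitrarily small for large $B$, and the claim follows from Chebyshev's inequality.

Starting from $S_0$, reveal the states of $T$ in turn. If at least a fraction $1/N$ of the current profiles have $A^\mu=1$, keep only those. Otherwise skip the state. By the claim and Markov's inequality, w.h.p. only $o(Z)$ states are skipped. At least $2^{N-1}N^{-Z}$ profiles survive.

W.h.p. every agent has $\xi_i^\mu=+1$ in at least $Z/5$ states of $T$, and $\xi_i^\mu=-1$ in at least $Z/5$. At a surviving profile, a state of $T$ that was not skipped contributes $2$ to $\Delta_i$ if $\xi_i^\mu=-s_i$, and $0$ otherwise. Therefore $\Delta_i\ge2Z/5-Z/4-o(Z)>0$ for every $i$. All the survivors are strict equilibria, which proves Eq. (16). ∎

To summarize, the equilibrium set of the Minority Game changes its nature exactly at the linear payoff. Below that exponent, a small fraction of nearly tied states is enough to stabilize any macroscopic configuration, so the efficiency found in refs. [2–4] cannot follow from the Nash condition in the original game. Our construction proves existence only, and the equilibria of Theorem 1 are not shown to be strict. We have not determined which equilibria are reached by agents who start from blank scores. If those are efficient, the reason must lie in the way learning selects among equilibria.

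---

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] D. Challet, M. Marsili and R. Zecchina, Phys. Rev. Lett. **84**, 1824 (2000).

[3] M. Marsili, D. Challet and R. Zecchina, Physica A **280**, 522 (2000); arXiv:cond-mat/9908480.

[4] A. De Martino and M. Marsili, J. Phys. A **34**, 2525 (2001); arXiv:cond-mat/0007397.

[5] F. F. Ferreira and J. F. Fontanari, J. Phys. A **31**, 3417 (1998).

[6] W. Krauth and M. Mézard, J. Phys. France **50**, 3057 (1989); H. Huang and Y. Kabashima, Phys. Rev. E **90**, 052813 (2014).

[7] W. Perkins and C. Xu, arXiv:2102.05163; E. Abbe, S. Li and A. Sly, arXiv:2102.13069; S. Gong and S. Li, arXiv:2610.06275.

[8] B. Aubin, W. Perkins and L. Zdeborová, J. Phys. A **52**, 294003 (2019); arXiv:1901.00314.

[9] E. M. Malatesta, A. Passalacqua and R. Zecchina, arXiv:2607.27000. That work relates freezing to the lack of smoothness of the single-pattern weight.

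[10] E. Subag, *Free energy landscapes in spherical spin glasses*, arXiv:1804.10576.

[11] R. W. Rosenthal, Int. J. Game Theory **2**, 65 (1973); D. Monderer and L. S. Shapley, Games Econ. Behav. **14**, 124 (1996).

[12] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Theorem 4.4.5.

[13] S. Boucheron, O. Bousquet, G. Lugosi and P. Massart, Ann. Probab. **33**, 514 (2005), Theorem 2.

[14] A. Maurer, Random Struct. Algorithms **29**, 121 (2006). Both tails are also treated in S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013), Chapter 6.

[15] L. E. Blume, Games Econ. Behav. **5**, 387 (1993).

[16] K. Joag-Dev and F. Proschan, Ann. Statist. **11**, 286 (1983).

[17] M. Talagrand, Random Struct. Algorithms **15**, 436 (1999).
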